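\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fac}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Private sample completion]{Private sample completion, higher arity VC dimension and the number of users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which families of binary matrices and tensors can be completed under user-level joint differential privacy, and how many users this takes. Suppose that the ratings may be noisy and each user rates a fixed small fraction of $M$ items. Then every family needs either one user, or $\Theta(\eps^{-1}\sqrt{M\min\{M,\log(1/\delta)\}})$ users, or cannot be completed at all, and the case is decided by higher arity VC dimension. For matrices with $m$ items and only $s$ ratings per user, the middle rate is $m/(\eps\sqrt{s})$, up to a factor $\sqrt{\log(1/\delta)}$. The same rate holds for matrices of bounded trace norm. At $s=\sqrt m$ it lowers the bound $m^{5/4}$ of Jain, Thakkar and Thakurta to $m^{3/4}$, in polynomial time.
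\end{abstract}

\maketitle

\section{Introduction}

In \cite{CM25}, Coregliano and Malliaris proposed \emph{sample completion} as a model of collaborative filtering. A random portion of a $k$-dimensional array is revealed, and one has to fill in the array about as well as the best member of a given family $\F$ of subsets of $V_1\times\ldots\times V_k$. They showed that this is possible precisely when $\F$ has finite $\VC_k$-dimension (Definition \ref{def: VCk}), a notion going back to \cite{She14, CPT19}.

The revealed entries are typically ratings by individuals, which can identify them \cite{NS08}, and private collaborative filtering has been studied since \cite{MM09}. The usual requirement is \emph{joint differential privacy} \cite{KPRU14}: the predictions for a user may depend freely on her own ratings, but the predictions for everybody else must hide them. For $n$ users, $m$ items and matrices of bounded normalized trace norm, Jain, Thakkar and Thakurta \cite{JTT18} gave an algorithm for $n\gg m^{5/4}$ users rating $s\geq\sqrt m$ items each, and raised the question of the optimal dependence on $n$ and $m$. Chien et al.\ \cite{CJK21} obtained the scaling $m/\sqrt s$, up to logarithms, for incoherent and well-conditioned matrices of exactly low rank, given a sufficiently accurate starting point. We know of no matching lower bound, and of no result on which general families can be completed privately. In ordinary PAC learning, privacy replaces VC dimension by Littlestone dimension \cite{ALMM19, BLM20}, so one might expect a similar change here.

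Our main result classifies all families, and no Littlestone-type condition appears. The first coordinate is that of the users, and the others index $M=m^{k-1}$ items. Let $n_\F$ be the number of users needed for excess error $\alpha$ under joint $(\eps,\delta)$-privacy, when each user rates $s$ random items (Definition \ref{def: completion}).

\begin{cor}[Corollary \ref{cor: classification}]
Fix $k\geq2$, a family $\F$, $0<\alpha\leq 1/100$ and $0<\rho<1/4$. Let $m$ be large, $\rho M\leq s\leq M/4$, $0<\eps\leq1$ and $0\leq\delta\leq\eps^2/M$.
\begin{enumerate}
\item If the slices $\F_x$, $x\in V_1$, have bounded $\VC_{k-1}$-dimension, then $n_\F=1$.
\item If they do not, but $\VC_k(\F)<\infty$, then
$$n_\F=\Theta\left(\eps^{-1}\sqrt{M\min\{M,\ln(1/\delta)\}}\right).$$
\item If $\VC_k(\F)=\infty$, then no number of users suffices.
\end{enumerate}
\end{cor}

On the cubical grids ($n=m$) of \cite{CM25}, it follows that privacy does not change which families can be completed when $k=2$. When $k\geq3$, it leaves only the families for which the users have no need to collaborate (Corollary \ref{cor: cubes}).

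For matrices we also treat sparse ratings, down to constant $s$. Here $O(\eps^{-1}m\min\{1,\sqrt{\ln(1/\delta)/s}\})$ users suffice, both for families of finite $\VC_2$-dimension (Corollary \ref{cor: VC2}) and for matrices of bounded normalized trace norm (Corollary \ref{cor: trace}). The ratings are arbitrary, and no incoherence, conditioning or starting point is assumed. The algorithm runs in polynomial time when $s\geq\sqrt m$ (Proposition \ref{prop: time}). Conversely, $\Omega(m/(\eps\sqrt s))$ users are necessary, both in case (2) and for trace norm, and $\Omega(m/\eps)$ when $\delta=0$ (Theorem \ref{thm: lower}).

The upper bounds rely on a randomized form of the packing lemma of Chernikov and Towsner \cite{CT20, CT25}, which describes a member of $\F$ by labels of lower arity (Section \ref{sec: packing}). Only the labels that do not involve the user coordinate have to be published. The difficulty is that these labels interact through the unknown labels of the users, so that choosing them all at once by the exponential mechanism, as is done for shared parameters in \cite{JRS21}, costs order $M$ users. We first label a small random set of items, after which the remaining choices decouple (Sections \ref{sec: matrices} and \ref{sec: tensors}). Without privacy, this is the exhaustive sampling method for dense optimization problems \cite{AKK99, GGR98}. The lower bounds (Section \ref{sec: lower}) adapt the fingerprinting method \cite{BUV14, DSS15, SU16}, which was applied to private multitask learning in \cite{ABS24}.

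\section{$\VC_k$ dimension}

We write $[n]=\{1,\ldots,n\}$ and identify sets with $\{\pm1\}$-valued functions. All families are nonempty.

\begin{definition}\label{def: VCk}
Let $\F$ be a family of subsets of $V_1\times\ldots\times V_k$. A \emph{$d$-box} is a product $A_1\times\ldots\times A_k$ of $d$-element sets $A_a\subseteq V_a$. It is \emph{shattered} if every sign pattern on it extends to a member of $\F$. The supremum of the $d$ for which some $d$-box is shattered is denoted $\VC_k(\F)$.

For $k\geq2$ and $x\in V_1$, let $\F_x=\{S(x,\cdot):S\in\F\}$. We say that $\F$ has \emph{bounded slices} if $\sup_{x\in V_1}\VC_{k-1}(\F_x)<\infty$.
\end{definition}

Thus $\VC_1$ is the usual VC dimension. Bounded slices imply $\VC_k(\F)<\infty$. The family of all rectangles $A\times B\subseteq\mathbb N^2$ shows that the converse fails.

\begin{fac}\cite{Erd64, KST54}\label{fac: box}
For all $k,d\geq1$ and $0<\alpha<1$ there is $t$ such that every subset of $[t]^k$ with more than $\alpha t^k$ elements contains a $(d+1)$-box. For $k=2$ one can take $t=\lceil(4/\alpha)^{d+1}\rceil$.
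\end{fac}

\begin{fac}\cite{HLW94}\label{fac: oig}
Let $X$ be finite and let $\mathcal H\subseteq\{\pm1\}^X$ have VC dimension $v$. There are rules $\pi_p:\{\pm1\}^{X\setminus\{p\}}\to\{\pm1\}$, for $p\in X$, such that every $h\in\mathcal H$ satisfies $\pi_p(h|_{X\setminus\{p\}})=h(p)$ for all but at most $v$ points $p$.
\end{fac}

We use Hoeffding's inequality in the following standard form.

\begin{fac}\cite{Hoe63}\label{fac: hoeffding}
Suppose that $q$ points are drawn in independent groups, each group uniformly from a finite set, with or without replacement. If $X_1,\ldots,X_N$ are the sample averages of $N$ fixed $[0,1]$-valued functions, then $\E\max_l|X_l-\E X_l|\leq\sqrt{\ln(2N)/(2q)}$.
\end{fac}

\section{Private sample completion}

Throughout, $0<\eps\leq1$, $0\leq\delta\leq1/e$ and $\Lambda:=\ln(1/\delta)\in[1,\infty]$.

\begin{definition}\label{def: completion}
Let $k\geq2$ and let $\F$ be a family of subsets of $V_1\times\ldots\times V_k$.
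\begin{enumerate}
\item A \emph{grid} consists of $n$ elements of $V_1$ and $m$ elements of each of $V_2,\ldots,V_k$, with repetitions allowed. We call $[n]$ the set of \emph{users} and $Z=[m]^{k-1}$ the set of \emph{items}, and put $M=|Z|$. Every $S\in\F$ induces an array on $[n]\times Z$, also denoted $S$.
\item The \emph{ratings} form an arbitrary array $R\in\{\pm1\}^{[n]\times Z}$. The \emph{record} of user $i$ consists of an $s$-element set $\Omega_i\subseteq Z$ and the values $R_{iz}$, $z\in\Omega_i$. The sets $\Omega_i$ are independent and uniformly random.
\item For arrays with entries in $[-1,1]$, let $\err(R',R)$ be the average of $(R'_{iz}-R_{iz})^2/4$. For sign arrays this is the fraction of disagreements.
\item A \emph{completion algorithm} receives the grid and the records, and outputs a sign array $\hat R$, whose $i$th row is given to user $i$. It has \emph{excess error} $\alpha$ if for every grid and every $R$,
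$$\E\err(\hat R,R)\leq\min_{S\in\F}\err(S,R)+\alpha.$$
\item A randomized function $Y$ of the records is \emph{$(\eps,\delta)$-private} if an arbitrary change of one record turns it into some $Y'$ with $\Pr(Y\in E)\leq e^\eps\Pr(Y'\in E)+\delta$ for all events $E$. An algorithm is \emph{jointly $(\eps,\delta)$-private} if, for each $i$, this holds for changes of record $i$ when $Y$ is the tuple of rows of $\hat R$ other than the $i$th.
\item We let $n_\F=n_\F(m,s,\alpha,\eps,\delta)$ be the least $n_0\geq 1$ such that for all $n\geq n_0$ there is a jointly $(\eps,\delta)$-private completion algorithm with excess error $\alpha$.
\end{enumerate}
\end{definition}

\begin{remark}
Apart from privacy, this is the adversarial model of \cite{CM25}, except that we fix the number of ratings per user, measure error in expectation, allow $n\neq m$, and do not require $\hat R\in\F$. Both the ratings and the set of rated items are protected. The grid is public. It plays no role for the trace norm (Corollary \ref{cor: trace}), so in that case nothing about the users is public.
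\end{remark}

\begin{fac}[{see \cite{DR14} for (1)--(3) and \cite{HHR14} for (4)}]\label{fac: privacy}
\leavevmode
\begin{enumerate}
\item (Exponential mechanism) Choose $y$ in a finite set $\mathcal Y$ with probability proportional to $e^{-\lambda\varphi(y)}$. Then $\E\varphi(y)\leq\min\varphi+\lambda^{-1}\ln|\mathcal Y|$. If changing one record changes each $\varphi(y)$ by at most $\Delta$, then $y$ is $(2\lambda\Delta,0)$-private.
\item (Composition) Privacy parameters add under adaptive composition. Moreover, an adaptive composition of at most $T$ mechanisms that are $(\eps_0,0)$-private is $(\eps,\delta)$-private if $\eps_0\leq\eps/(4\sqrt{T\min\{T,\Lambda\}})$.
\item (Gaussian mechanism) Let $\delta>0$. If changing one record moves a vector by at most $\Delta$ in Euclidean norm, then adding independent Gaussians of a suitable standard deviation $O(\Delta\sqrt\Lambda/\eps)$ to its coordinates makes it $(\eps,\delta)$-private.
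\item (Billboard lemma) If each user computes her output from her own record and a common $(\eps,\delta)$-private message, then the algorithm is jointly $(\eps,\delta)$-private.
\end{enumerate}
\end{fac}

When applying (4), we regard any coins tossed by a user as part of her record.

\section{A randomized packing lemma}\label{sec: packing}

The packing lemma of Chernikov and Towsner (\cite[Proposition 5.5 and Lemma 5.9]{CT20}, see also \cite[Sections 5 and 6]{CT25}) approximates each member of a family of finite $\VC_k$-dimension by a Boolean combination of boundedly many fixed members and fibers of lower arity. It also shows that random fibers work with positive probability. We need only the weaker statement below. Qualitatively it follows from theirs, and we give a direct proof in order to have an explicit bound.

\begin{definition}\label{def: model}
Let $I=I_1\times\ldots\times I_k$ be a product of finite sets and $\Sigma$ a finite alphabet. For $z\in I$, let $z_{-a}$ be $z$ with its $a$th coordinate deleted.
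\begin{enumerate}
\item A \emph{labelling} is a tuple $f=(f_1,\ldots,f_k)$ of maps $f_a:\prod_{b\neq a}I_b\to\Sigma$. We write $f(z)=(f_1(z_{-1}),\ldots,f_k(z_{-k}))$. For $k=1$, a labelling is a single letter.
\item A \emph{model} is a family $P=(P_z)_{z\in I}$ of maps $P_z:\Sigma^k\to[-1,1]$. It assigns to a labelling $f$ the array $P[f]:z\mapsto P_z(f(z))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem: packing}
Let $k,d,\alpha,t$ be as in Fact \ref{fac: box}, and $\Sigma=\{\pm1\}^{[t]^k}$. For every $\mathcal H\subseteq\{\pm1\}^I$ with $\VC_k(\mathcal H)\leq d$ there is a random sign-valued model $P$ with alphabet $\Sigma$ such that
$$\E\min_f\err(P[f],h)\leq\alpha\qquad\text{for every }h\in\mathcal H.$$
\end{lemma}

\begin{proof}
A tuple $\gamma$ of maps $\gamma_a:[t]\to I_a$ defines a map $[t]^k\to I$. If $\mathcal H\circ\gamma$ shatters a box, then $\gamma$ is injective on it and $\mathcal H$ shatters its image. By Fact \ref{fac: box}, the VC dimension of $\mathcal H\circ\gamma$ is therefore at most $\alpha t^k$. Fix rules $\pi^\gamma_p$ for it as in Fact \ref{fac: oig}.

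Draw $\gamma$ and $p\in[t]^k$ uniformly and independently. For $z\in I$, obtain $\gamma^z$ from $\gamma$ by resetting $\gamma_a(p_a)$ to $z_a$ for every $a$. For $q\in[t]^k\setminus\{p\}$, let $a(q)$ be the least $a$ with $q_a\neq p_a$. Define
$$P_z(\sigma_1,\ldots,\sigma_k):=\pi^{\gamma^z}_p\big((\sigma_{a(q)}(q))_{q\neq p}\big).$$

Let $h\in\mathcal H$. For $q\neq p$, the value $h(\gamma^z(q))$ does not depend on $z_{a(q)}$. So we may let $f_a(z_{-a})\in\Sigma$ have the entry $h(\gamma^z(q))$ at each $q\neq p$ with $a(q)=a$, and $1$ elsewhere. Then $P[f](z)$ is the prediction of $\pi_p^{\gamma^z}$ for $h(\gamma^z(p))=h(z)$. If $z$ is uniformly random, then $\gamma^z$ is uniform and independent of $p$. Hence this prediction is wrong with probability at most $\alpha$.
\end{proof}

The arrays induced by $\F$ on a grid have $\VC_k$-dimension at most $\VC_k(\F)$, so the lemma applies to them. The resulting model does not depend on the records.

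\section{Private completion of matrices}\label{sec: matrices}

In this section $k=2$, so a labelling consists of user labels $u\in\Sigma^n$ and item labels $w\in\Sigma^m$. We allow ratings and predictions in $[-1,1]$.

\begin{theorem}\label{thm: matrices}
There is an absolute constant $C$ with the following property. Let $P$ be a model on $[n]\times[m]$ with an alphabet $\Sigma$ of size $K\geq2$, let $0<\alpha<1$, and assume that
$$\frac{C\ln K}{\alpha^2}\leq s\leq m,\qquad n\geq\frac{C(\ln K)^2}{\alpha^3}\cdot\frac m\eps\min\left\{1,\sqrt{\Lambda/s}\right\}.$$
Then some jointly $(\eps,\delta)$-private algorithm outputs an array $\hat R$ of the form $P[f]$ such that $\E\err(\hat R,R)\leq\min_f\err(P[f],R)+\alpha$ for all $R\in[-1,1]^{n\times m}$.
\end{theorem}

\begin{proof}
It suffices to achieve $O(\alpha)$ in place of $\alpha$, and we may assume $\alpha\leq1/3$. Let $\ell_{ij}(\sigma,\tau)\in[0,1]$ be the error of $P$ at the entry $(i,j)$ when the user label is $\sigma$ and the item label is $\tau$. User $i$ knows $\ell_{ij}$ for $j\in\Omega_i$. Put
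$$L(u,w):=\frac1{nm}\sum_{i,j}\ell_{ij}(u_i,w_j),$$
and let $(u^*,w^*)$ minimize $L$. Let $b=\lfloor s/3\rfloor$, $t=\lceil\alpha^{-2}\ln(2K)\rceil$ and $a=\lceil tm/b\rceil$. Then $8\leq t\leq b$ and $t\leq a\leq m$.

Each user draws three independent uniform $b$-subsets of $[m]$ and maps their union into $\Omega_i$ by a uniformly random injection. As $\Omega_i$ is uniform, the images $B_i,B_i',B_i''\subseteq\Omega_i$ are again independent uniform $b$-subsets of $[m]$. The third will be used only in Proposition \ref{prop: time}.

\medskip\noindent\emph{The algorithm.} Publish a uniformly random set $A\subseteq[m]$ of size $a$, and let $\mathcal V=\Sigma^A$. For $v\in\Sigma^A$, let $u_i(v)$ be the first $\sigma\in\Sigma$ minimizing $\sum_{j\in B_i\cap A}\ell_{ij}(\sigma,v_j)$. As in \cite[Section 6]{CT25}, the candidates are validated on a second sample. Let
$$\varphi_j(v,\tau):=\sum_{i:\,j\in B_i'}\ell_{ij}(u_i(v),\tau),\qquad Q(v,w):=\frac1{nb}\sum_{j=1}^m\varphi_j(v,w_j).$$
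\begin{enumerate}
\item Publish $\hat v\in\mathcal V$, chosen by the exponential mechanism with score $\min_wQ(v,w)$ and parameter $\eps n/4$.
\item Independently for each $j\in[m]$, publish $\hat w_j\in\Sigma$, chosen by the exponential mechanism with score $\varphi_j(\hat v,\cdot)$ and parameter $\lambda=\eps/(16\sqrt{s\min\{s,\Lambda\}})$.
\item User $i$ computes her row from the labels $u_i(\hat v)$ and $\hat w$.
\end{enumerate}

\medskip\noindent\emph{Privacy.} For fixed $A$ and $v$, the label $u_i(v)$ depends only on record $i$. So changing one record changes each $Q(v,w)$ by at most $1/n$, and step (1) is $(\eps/2,0)$-private. For fixed $\hat v$, such a change affects at most $2b\leq s$ of the functions $\varphi_j(\hat v,\cdot)$, each by at most $1$. The other $\hat w_j$ keep their distributions. So step (2) is $(\eps/2,\delta)$-private by Fact \ref{fac: privacy}(1,2), and Fact \ref{fac: privacy}(4) applies.

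\medskip\noindent\emph{Accuracy.} For later use, we let $\mathcal V\subseteq\Sigma^A$ be any random nonempty set such that $(A,\mathcal V)$ is independent of all the $B_i,B_i'$. Put $v^*=w^*|_A$ and
$$H_i(\sigma,v):=\frac1a\sum_{j\in A}\ell_{ij}(\sigma,v_j),\qquad D(v):=\frac1n\sum_i\max_\sigma|H_i(\sigma,v)-H_i(\sigma,v^*)|.$$
Let $v^\circ$ minimize $D$ on $\mathcal V$. Since $w^*$ is fixed and $a\geq t$, Fact \ref{fac: hoeffding} gives
\begin{equation}\label{eq: anchors}
\E\max_\sigma\Big|H_i(\sigma,v^*)-\frac1m\sum_j\ell_{ij}(\sigma,w^*_j)\Big|\leq\alpha.
\end{equation}

Now condition on $A$ and $v^\circ$. The size of $B_i\cap A$ is hypergeometric, with mean at least $t$ and variance at most its mean. So it is smaller than $t/2$ with probability at most $4/t\leq\alpha$. Given its size, $B_i\cap A$ is a uniform subset of $A$. By Fact \ref{fac: hoeffding} and the definition of $u_i$,
\begin{equation}\label{eq: users}
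\E\Big[H_i(u_i(v^\circ),v^\circ)-\min_\sigma H_i(\sigma,v^\circ)\Big]\leq2\sqrt{\ln(2K)/t}+\alpha\leq3\alpha.
\end{equation}
We compare $u_i(v^\circ)$ with $u_i^*$, using \eqref{eq: users} once, and \eqref{eq: anchors} and the definition of $D$ twice each. Averaging over $i$ gives
\begin{equation}\label{eq: candidate}
\E L(u(v^\circ),w^*)\leq L(u^*,w^*)+5\alpha+2\E D(v^\circ).
\end{equation}

Given $A$ and the $B_i$, each $Q(v,w)$ is an average of $nb$ sampled losses, with mean $L(u(v),w)$. There are at most $K^{2m}$ pairs $(v,w)$, so
$$\E\max_{v,w}|Q(v,w)-L(u(v),w)|\leq\sqrt{\ln(2K^{2m})/(2nb)}\leq\alpha.$$
By Fact \ref{fac: privacy}(1),
$$\E Q(\hat v,\hat w)-\E Q(v^\circ,w^*)\leq\frac{4a\ln K}{\eps n}+\frac{m\ln K}{\lambda nb}\leq2\alpha.$$
In both estimates we used the assumption on $n$, together with the bounds $1/s\leq\min\{1,\sqrt{\Lambda/s}\}$ and $a=O(m\ln K/(\alpha^2s))$. Combining them with \eqref{eq: candidate},
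\begin{equation}\label{eq: final}
\E L(u(\hat v),\hat w)\leq L(u^*,w^*)+9\alpha+2\E\min_{v\in\mathcal V}D(v).
\end{equation}
For $\mathcal V=\Sigma^A$ the last term vanishes.
\end{proof}

Drawing $P$ from Lemma \ref{lem: packing}, with $\ln K\leq\lceil(4/\alpha)^{d+1}\rceil^2$, and using the triangle inequality for sign arrays, we obtain:

\begin{cor}\label{cor: VC2}
There is an absolute constant $C$ such that if $\VC_2(\F)\leq d$, where $d\geq1$, and $(2/\alpha)^{Cd}\leq s\leq m$, then
$$n_\F\leq(2/\alpha)^{Cd}\cdot\frac m\eps\min\left\{1,\sqrt{\Lambda/s}\right\}.$$
\end{cor}

For $r\geq1$, let $\mathcal T_r$ be the set of matrices $Y\in[-1,1]^{n\times m}$ with trace norm $\|Y\|_*\leq\sqrt{rnm}$. It contains all matrices in $[-1,1]^{n\times m}$ of rank at most $r$. Excess error relative to $\mathcal T_r$ is defined as before, with real ratings and predictions.

\begin{cor}\label{cor: trace}
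There is an absolute constant $C$ such that excess error $\alpha$ relative to $\mathcal T_r$ is achieved by a jointly $(\eps,\delta)$-private algorithm whenever
$$(2r/\alpha)^C\leq s\leq m,\qquad n\geq(2r/\alpha)^C\cdot\frac m\eps\min\left\{1,\sqrt{\Lambda/s}\right\}.$$
\end{cor}

\begin{proof}
Let $q=\lceil r/\alpha^2\rceil$ and $\beta=\sqrt{r/\alpha}$. Let $\Sigma$ be an $(\alpha/\beta)$-net in the ball of radius $\beta$ in $\mathbb R^q$, of size at most $(3r/\alpha^2)^q$. Let every $P_{ij}$ be the inner product of the two labels, clipped to $[-1,1]$.

Given $Y\in\mathcal T_r$, let $Y'$ consist of the first $q$ terms of its singular value decomposition. Then $\|Y-Y'\|_F^2\leq\|Y\|_*^2/q\leq\alpha^2nm$. Splitting the singular values evenly and rescaling, write $Y'_{ij}=\langle u_i,w_j\rangle$, where the averages of $\|u_i\|^2$ and of $\|w_j\|^2$ both equal $\|Y'\|_*/\sqrt{nm}\leq\sqrt r$. At most an $\alpha$-fraction of the $u_i$, and of the $w_j$, lie outside the ball. Rounding the others to $\Sigma$ changes their inner products by at most $2\alpha$. So some $P[f]$ is within $7\alpha$ of $Y$ in mean absolute difference. The loss is $1$-Lipschitz in the prediction, and Theorem \ref{thm: matrices} gives excess error $8\alpha$. Rescale $\alpha$.
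\end{proof}

Since $\min_wQ(v,w)$ is computed item by item, the only expensive step above is the search over $\Sigma^A$. It can be avoided in the range of $s$ considered in \cite{JTT18}. We count real arithmetic, eigendecompositions and sampling as exact.

\begin{prop}\label{prop: time}
For all $K,\alpha$ there is $C'$ such that if $\delta>0$, $s\geq\max\{C',\sqrt m\}$ and $n\geq C'\eps^{-1}m\sqrt{\Lambda/s}$, then the conclusion of Theorem \ref{thm: matrices} holds for an algorithm that, given $P$, runs in time $(2nm)^{C'}$.
\end{prop}

\begin{proof}
We keep the notation of that proof. Using the sets $B_i''$, we privately construct a list $\mathcal V\subseteq\Sigma^A$ of polynomial size with $\E\min_{\mathcal V}D=O(\alpha)$. By \eqref{eq: final} this suffices, after rescaling $\alpha$, $\eps$ and $\delta$.

Fix $A$. Define $g_{i\sigma}\in[0,1]^{A\times\Sigma}$ by $g_{i\sigma}(j,\tau)=\ell_{ij}(\sigma,\tau)$, and let $e_v\in\mathbb R^{A\times\Sigma}$ be the unit vector with entries $a^{-1/2}$ at the pairs $(j,v_j)$. The matrix
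$$\Gamma:=\frac1{na}\sum_{i,\sigma}g_{i\sigma}g_{i\sigma}^{\top}$$
is positive semidefinite with trace at most $K^2$. By Cauchy--Schwarz,
$$D(v)^2\leq\frac1n\sum_{i,\sigma}\big(H_i(\sigma,v)-H_i(\sigma,v^*)\big)^2=(e_v-e_{v^*})^\top\Gamma(e_v-e_{v^*}).$$

The event $|B_i''\cap A|\geq2$ has a known probability $p\geq1/2$. If it occurs, user $i$ picks a random ordered pair of distinct elements $j,j'$ of this set, and with probability $1/a$ replaces $j'$ by $j$. Then $(j,j')$ is uniform on $A^2$. Let $X_i$ be the matrix that vanishes outside its $(j,j')$ block, and equals $\frac a{pn}\sum_\sigma g_{i\sigma}(j,\cdot)g_{i\sigma}(j',\cdot)^\top$ there. If the event does not occur, let $X_i=0$.

The $X_i$ are independent, $\E\sum_iX_i=\Gamma$ and $\|X_i\|_F\leq2aK^2/n$. The matrices $\sum_i\E X_iX_i^\top$ and $\sum_i\E X_i^\top X_i$ are block diagonal, of operator norm $O_K(a/n)$. Publish $\sum_iX_i$ by the Gaussian mechanism and let $\hat\Gamma$ be the symmetric part of the result.

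The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} bounds the expected norm of a centered sum of independent $N\times N$ matrices by $O(\sqrt{\nu\ln(2N)}+\mu\ln(2N))$. Here $\mu$ bounds the norm of each term and $\nu$ bounds the norms of the two sums of second moments. Also, a standard Gaussian $N\times N$ matrix has expected norm at most $2\sqrt N$. Hence
$$\E\|\hat\Gamma-\Gamma\|=O_K\left(\sqrt{\frac{a\ln(2a)}n}+\frac{a\ln(2a)}n+\frac{a^{3/2}\sqrt\Lambda}{\eps n}\right).$$
As $s\geq\sqrt m$, we have $a^{3/2}=O_{K,\alpha}(m/\sqrt s)$. So for large $C'$, with probability at least $1-\alpha$ we have $\|\hat\Gamma-\Gamma\|\leq\eta:=\alpha^2/K^2$.

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\hat\Gamma$ with eigenvalues above $2\eta$. On the event just described, its rank is at most $q:=\lceil K^2/\eta\rceil$. If the rank is larger, let $\mathcal V$ be any singleton. Otherwise, $\Pi e_v$ is a sum of $a$ vectors, the $j$th depending only on $v_j$. Round their coordinates, in an orthonormal basis of the range of $\Pi$, to multiples of $\eta/(a\sqrt q)$. This moves every partial sum by at most $\eta$. The rounded partial sums have norm at most $2$, so they take $O_{K,\alpha}(a^q)$ values. Dynamic programming over $j\in A$ finds one $v$ for each attainable rounded sum. Let $\mathcal V$ be the set of these $v$.

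For some $v\in\mathcal V$, the vector $y=e_v-e_{v^*}$ satisfies $\|\Pi y\|\leq2\eta$ and $\|y\|^2\leq2$. If $\|\hat\Gamma-\Gamma\|\leq\eta$, then
$$D(v)^2\leq y^\top\hat\Gamma y+2\eta\leq(K^2+\eta)(2\eta)^2+4\eta+2\eta\leq14\alpha^2.$$
Since $D\leq1$ always, $\E\min_{\mathcal V}D\leq5\alpha$.
\end{proof}

\section{Private completion in higher arity}\label{sec: tensors}

For $k\geq3$, each user has about $m^{k-2}$ labels of her own, and a bounded set of items no longer determines them. We instead remove one coordinate at a time.

\begin{definition}
An \emph{instance} on $I=I_1\times\ldots\times I_k$ with alphabet $\Sigma$ is a family $c=(c_z)_{z\in I}$ of costs $c_z:\Sigma^k\to[0,1]$. For a labelling $f$, let $\val_c(f)$ be the average of $c_z(f(z))$ over $z\in I$, and let $\opt(c)=\min_f\val_c(f)$.

For $k\geq2$, $g:I_1\times\ldots\times I_{k-1}\to\Sigma$ and $j\in I_k$, let $c[g,j]$ be the instance on $I_1\times\ldots\times I_{k-1}$ with costs $c_{(z,j)}(\,\cdot\,,g(z))$.
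\end{definition}

Once $f_k=g$ is fixed, different values of $j$ involve disjoint sets of labels. Hence, writing $\E_j$ for the average over $I_k$,
\begin{equation}\label{eq: slices}
\opt(c)=\min_g\E_j\opt(c[g,j]).
\end{equation}

For $k=2$, part (1) of the next lemma is a qualitative form of the subsampling theorems of \cite{AFKK03, AIM14}.

\begin{lemma}\label{lem: sampling}
Given $k$, $\Sigma$ and $\alpha>0$, the following hold for all sufficiently large $t$ and all instances $c$.
\begin{enumerate}
\item If $c'$ is the pullback of $c$ along independent uniformly random maps $[t]\to I_a$, $a\in[k]$, then $\E|\opt(c')-\opt(c)|\leq\alpha$.
\item If $k\geq2$ and $j_1,\ldots,j_t\in I_k$ are independent and uniform, then
$$\E\max_g\Big|\frac1t\sum_{p=1}^t\opt(c[g,j_p])-\E_j\opt(c[g,j])\Big|\leq\alpha.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, (1) follows from Fact \ref{fac: hoeffding}. Let $k\geq2$, and let $q$ satisfy (1) for $k-1$ and $\alpha/3$. Draw a tuple $\gamma$ of random maps $[q]\to I_a$, $a<k$, independently of the $j_p$. Put $\psi_g(j)=\opt(c[g,j])$, and let $\psi_g^\gamma(j)$ be the optimum of the pullback of $c[g,j]$ along $\gamma$. Then $\E_\gamma|\psi_g(j)-\psi_g^\gamma(j)|\leq\alpha/3$ for all $g,j$. Writing $\Delta(\psi)=|\frac1t\sum_p\psi(j_p)-\E_j\psi(j)|$, we get
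$$\max_g\Delta(\psi_g)\leq2\alpha/3+\E_\gamma\max_g\Delta(\psi_g^\gamma).$$
For fixed $\gamma$, the function $\psi_g^\gamma$ depends on at most $q^{k-1}$ values of $g$. So there are at most $|\Sigma|^{q^{k-1}}$ such functions, and Fact \ref{fac: hoeffding} gives (2) for large $t$.

By \eqref{eq: slices} and (2), applied with $\alpha/k$, replacing $I_k$ by a sample of size $t$ changes the optimum by at most $\alpha/k$ in expectation. The coordinates play symmetric roles, so doing this for each in turn proves (1).
\end{proof}

\begin{prop}\label{prop: protocol}
For all $k,\Sigma,\alpha$ there is $C$ with the following property. Let $c$ be an instance on $[n]\times[m]^{k-1}$ in which the costs $c_z$ with $z_1=i$ are determined by record $i$ and public information. If $\eps_0n\geq C$, then there is a protocol producing a labelling $f$ such that:
\begin{enumerate}
\item apart from public coins, it publishes only the outputs of $(m+1)^{k-1}$ adaptively chosen $(\eps_0,0)$-private mechanisms;
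\item user $i$ can compute $f(z)$, for all $z$ with $z_1=i$, from her record and public information;
\item $\E\val_c(f)\leq\opt(c)+\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on $k$, for all $\Sigma$ and $\alpha$ at once. For $k=1$, publish a letter chosen by the exponential mechanism with score $\val_c$ and parameter $\eps_0n/2$.

Let $k\geq2$. Take $t$ from Lemma \ref{lem: sampling}(2) for $\alpha/3$, and publish random $j_1,\ldots,j_t\in[m]$. Define an instance $\bar c$ on $[n]\times[m]^{k-2}$ with alphabet $\Sigma^t$ by
\begin{equation}\label{eq: folded}
\bar c_z(\sigma_1,\ldots,\sigma_{k-1}):=\min_{\tau\in\Sigma}\frac1t\sum_{p=1}^tc_{(z,j_p)}(\sigma_1(p),\ldots,\sigma_{k-1}(p),\tau).
\end{equation}
A labelling for $\bar c$ is a $t$-tuple of labellings with alphabet $\Sigma$, and the minimum in \eqref{eq: folded} is taken separately for each $z$. Therefore
$$\opt(\bar c)=\min_g\frac1t\sum_p\opt(c[g,j_p]),$$
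and $\E\opt(\bar c)\leq\opt(c)$ by \eqref{eq: slices}.

Run the protocol for $\bar c$ with accuracy $\alpha/3$, obtaining $\bar f$. Let $g(z)$ be the first $\tau$ attaining the minimum in \eqref{eq: folded} at the argument $\bar f(z)$. User $z_1$ can compute $g(z)$, and
$$\frac1t\sum_p\opt(c[g,j_p])\leq\val_{\bar c}(\bar f).$$
Lemma \ref{lem: sampling}(2) is uniform in $g$. So the expectation of $\E_j\opt(c[g,j])$ is at most $\opt(c)+2\alpha/3$.

Now run the protocol for each of the $m$ instances $c[g,j]$, with accuracy $\alpha/3$. Each user's costs in these instances are determined by her record and by what has been published so far. The resulting labellings, together with $f_k=g$, form a labelling satisfying (2) and (3). We made $m+1$ recursive calls, which gives (1).
\end{proof}

\begin{theorem}\label{thm: tensors}
For all $k\geq2$, $d$ and $\alpha,\rho>0$ there is $C$ such that if $\VC_k(\F)\leq d$, $m\geq C$ and $\rho M\leq s\leq M$, then $n_\F\leq C\eps^{-1}\sqrt{M\min\{M,\Lambda\}}$.
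\end{theorem}

\begin{proof}
Publish a model $P$ drawn from Lemma \ref{lem: packing}. For $z\in[n]\times Z$ and $\bar\sigma\in\Sigma^k$, let $c_z(\bar\sigma)=1$ if the entry $z$ is revealed and $P_z(\bar\sigma)\neq R_z$, and let $c_z(\bar\sigma)=0$ otherwise. Put $T=(m+1)^{k-1}\leq2^{k-1}M$ and $\eps_0=\eps/(4\sqrt{T\min\{T,\Lambda\}})$. For $n$ at least the stated bound, $\eps_0n$ is as large as we wish. Run the protocol of Proposition \ref{prop: protocol} with accuracy $\rho\alpha$, and output $P[f]$. This is jointly private by Fact \ref{fac: privacy}(2,4).

For a fixed labelling $f$, the number $(M/s)\val_c(f)$ is an average of $ns$ sampled losses, with mean $\err(P[f],R)$. There are $|\Sigma|^{M+(k-1)nM/m}$ labellings. By Fact \ref{fac: hoeffding}, the expected maximal deviation is
$$O\left(\sqrt{\rho^{-1}(1/n+k/m)\ln|\Sigma|}\right),$$
which is at most $\alpha$ for large $C$. So, given $P$, the expected error of the output is at most $\min_f\err(P[f],R)+3\alpha$. Applying Lemma \ref{lem: packing} to the member of $\F$ closest to $R$, we get excess error $4\alpha$. Rescale $\alpha$.
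\end{proof}

\section{Lower bounds and the classification}\label{sec: lower}

\begin{theorem}\label{thm: lower}
There are absolute constants $c,M_0>0$ with the following property. Let $M\geq M_0$, $s\leq M/4$ and $\delta\leq\eps^2/M$, and assume that $\F$ does not have bounded slices. If a jointly $(\eps,\delta)$-private completion algorithm for $n$ users has excess error $1/100$, then
$$n\geq\frac c\eps\max\left\{\frac M{\sqrt s},\ \sqrt{M\min\{M,\Lambda\}}\right\}.$$
The same holds, with $M=m$, for excess error relative to $\mathcal T_1$.
\end{theorem}

\begin{proof}
Choose $x$ such that $\F_x$ shatters an $m$-box, and take the grid formed by $n$ copies of $x$ and this box. Then $\F$ induces all sign arrays with equal rows.

Divide the users into $\lceil n/\kappa\rceil$ groups of size at most $\kappa$, to be chosen later. (The use of groups to gain the factor $\sqrt\Lambda$ is from \cite{SU16}.) Draw $\theta_z\in[-1,1]$, $z\in Z$, independently and uniformly. For each group $G$ draw independent signs $R_{Gz}$ with means $\theta_z$, and give this row to all users in $G$. The array with all rows equal to $\operatorname{sign}\theta$ has expected error $1/4$. So some user, say user $1$ in the group $G_1$, has expected error at most $1/4+1/100$ on her row.

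Let $h_z$ be her prediction for $z\notin\Omega_1$, and let $h_z=0$ for $z\in\Omega_1$. Put $W=\E\sum_zh_zR_{G_1z}$. At least $3M/4$ items are outside $\Omega_1$, so her expected error is at least $3/8-W/(2M)$. Hence
\begin{equation}\label{eq: signal}
W\geq M/50.
\end{equation}
For $\mathcal T_1$, compare instead with the matrix whose rows equal $\theta$. It belongs to $\mathcal T_1$ and has expected error $1/6$, while real predictions have expected error at least $3/16-W/(2M)$. This also gives \eqref{eq: signal}, and the rest of the proof is the same.

Let $\Omega_G=\bigcup_{i\in G}\Omega_i$ and
$$T_G:=\sum_{z\in\Omega_G}h_z(R_{Gz}-\theta_z).$$
Fix $z$, all the sets $\Omega_i$ and all $\theta_{z'}$ with $z'\neq z$. The conditional mean of $h_z$ is then a polynomial $F(\theta_z)$. Differentiating the probabilities $(1+R_{Gz}\theta_z)/2$ gives
$$\E\Big[h_z\sum_{G:\,z\in\Omega_G}(R_{Gz}-\theta_z)\ \Big|\ \theta_z\Big]=(1-\theta_z^2)F'(\theta_z).$$
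Integration by parts gives $\E(1-\theta_z^2)F'(\theta_z)=2\E\theta_zF(\theta_z)$. Summing over $z$, we get $\sum_G\E T_G=2\E\sum_zh_z\theta_z$. The algorithm does not see $R_{G_1z}$ for $z\notin\Omega_{G_1}$, so $W=\E\sum_zh_z\theta_z+\E T_{G_1}$. Thus
\begin{equation}\label{eq: fingerprint}
\frac M{50}\leq\frac12\sum_G\E T_G+\E T_{G_1}.
\end{equation}

Fix $G$. Resample its ratings outside $\Omega_1$, rerun the algorithm, and let $h'$ be the new value of $h$. This changes at most $\kappa$ records, and not that of user $1$. Put $T_G'=\sum_{z\in\Omega_G}h'_z(R_{Gz}-\theta_z)$, with the original ratings $R_{Gz}$. Given $\theta$, the sets $\Omega_i$ and $h'$, the terms of $T'_G$ are independent and centered, each in an interval of length at most $2$. Applying joint privacy at most $\kappa$ times, conditionally on both sets of ratings, we get
\begin{equation}\label{eq: group}
\Pr(T_G\in E)\leq e^{\kappa\eps}\Pr(T_G'\in E)+\frac{e^{\kappa\eps}-1}{e^\eps-1}\,\delta
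\end{equation}
for all $E$, and likewise with $T_G$ and $T'_G$ exchanged.

First take $\kappa=1$. Then $T_{G_1}=0$. For every $G$ we have $|T_G|,|T_G'|\leq2s$, $\E T_G'=0$ and $\E|T_G'|\leq\sqrt s$. Integrating \eqref{eq: group} over the positive and the negative tails,
$$\E T_G\leq(e^\eps-e^{-\eps})\sqrt s/2+4s\delta\leq6\eps\sqrt s.$$
So \eqref{eq: fingerprint} gives $n\geq M/(150\eps\sqrt s)$.

Next let $\xi=\min\{\Lambda/2,M/900^2\}$, which is at least $1$ for large $M_0$, and take $\kappa=\lfloor\xi/\eps\rfloor\geq\xi/(2\eps)$. The last term of \eqref{eq: group} is at most $\sqrt\delta/\eps\leq M^{-1/2}$. By Hoeffding's inequality, $\Pr(T_G'>y)\leq e^{-y^2/(2M)}$ for $y>0$. Therefore
\begin{align*}
\E T_G&\leq\int_0^{2M}\Big(\min\big\{1,e^{\xi-y^2/(2M)}\big\}+M^{-1/2}\Big)\,dy\\
&\leq\sqrt{2M\xi}+\sqrt{\pi M/2}+2\sqrt M\leq6\sqrt{M\xi}\leq M/150.
\end{align*}
There are at most $n/\kappa+1$ groups, so \eqref{eq: fingerprint} gives $M/50\leq3n\sqrt{M\xi}/\kappa+M/100$. Hence $n\geq\sqrt{M\xi}/(600\eps)$.
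\end{proof}

Putting together Theorems \ref{thm: tensors} and \ref{thm: lower}, we arrive at the classification.

\begin{cor}\label{cor: classification}
Fix $k\geq2$, a family $\F$, $0<\alpha\leq1/100$ and $0<\rho<1/4$. For all sufficiently large $m$, all $\rho M\leq s\leq M/4$, $0<\eps\leq1$ and $0\leq\delta\leq\eps^2/M$, the following hold.
\begin{enumerate}
\item If $\F$ has bounded slices, then $n_\F=1$.
\item If it does not, but $\VC_k(\F)<\infty$, then $n_\F=\Theta(\eps^{-1}\sqrt{M\min\{M,\Lambda\}})$, with constants depending only on $k$, $\VC_k(\F)$, $\alpha$ and $\rho$.
\item If $\VC_k(\F)=\infty$, then no completion algorithm, private or not, has excess error $\alpha$, for any $n$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (2) follows from the two theorems.

For (1), a user with grid element $x$ draws a model for $\F_x$ from Lemma \ref{lem: packing}, in arity $k-1$ and with accuracy $\alpha/3$. She then picks the labelling with the fewest errors on her own record. There are $|\Sigma|^{(k-1)m^{k-2}}$ labellings, with $\Sigma$ independent of $x$. By Fact \ref{fac: hoeffding}, once $s/m^{k-2}$ is large her expected error is within $\alpha$ of that of the best member of $\F_x$. Averaging over the users gives excess error $\alpha$, and no information is shared.

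For (3), choose a grid that $\F$ shatters, and let $R$ be uniformly random. Then $\min_S\err(S,R)=0$, while every algorithm has expected error at least $3/8$.
\end{proof}

\begin{cor}\label{cor: cubes}
Say that $\F$ is \emph{privately completable on cubes} if, for all $\alpha,\rho,\eps\in(0,1)$ and all large $m$, excess error $\alpha$ is achievable with $n=m$, $s=\lceil\rho M\rceil$ and joint $(\eps,m^{-k})$-privacy.
\begin{enumerate}
\item For $k=2$, this holds if and only if $\VC_2(\F)<\infty$.
\item For $k\geq3$, this holds if and only if $\F$ has bounded slices.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds above do not use $s\leq M/4$. So families with bounded slices are privately completable on cubes, and families of infinite $\VC_k$-dimension are not. For the remaining families, the number of users in Theorems \ref{thm: tensors} and \ref{thm: lower} has order $\eps^{-1}m^{(k-1)/2}\sqrt{\ln m}$. This is $o(m)$ if $k=2$, and grows faster than $m$ if $k\geq3$.
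\end{proof}

\begin{remark}
Several quantitative points remain open. For $k=2$, Corollary \ref{cor: VC2} and Theorem \ref{thm: lower} match up to constants when $\delta=0$ or $s=\Theta(m)$, but otherwise may differ by a factor of up to $\sqrt{\ln(1/\delta)}$. We have not obtained polynomial time for $s\ll\sqrt m$, nor treated sparse ratings for $k\geq3$. Finally, the lower bound uses noisy ratings. If $R$ is promised to lie exactly in $\F$ or in $\mathcal T_r$, our upper bounds still apply, but we do not claim that they are optimal.
\end{remark}

\end{document}
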